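# Differential Secrecy for General Norms: Many Verifiers Can Only Check Ellipsoids

Claude

*Autonomous unpublished manuscript*

## Abstract

Talwar (2022) showed that $S$ servers holding additive shares of a real vector can approximately verify a bound on its Euclidean norm, in differential zero knowledge and without any proof from the client. We ask which other norms can be verified in this way.

The answer depends on the number of servers. For logarithmically many servers and inverse polynomial $\delta$, we show that the optimal approximation factor for *every* normed space $X$ is $D(X)\sqrt S/\varepsilon$, up to a factor $O(\log(1/\delta))$. Here $D(X)$ is the Banach–Mazur distance from $X$ to Euclidean space. Thus, even with unlimited interaction, it is nearly optimal to replace the unit ball by an ellipsoid. Fewer servers can do more. We give a protocol for $\ell_1$ whose approximation factor is independent of the dimension and exponential in $S$, and we show that this exponential growth is necessary. For a constant number of servers and small constant privacy parameters, the verifiable norms are exactly the sketchable ones.

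## 1 Introduction

We study the problem of checking that a secret-shared vector is short. A client splits $x\in\mathbb R^d$ into $S$ additive shares and gives one to each server. The servers should accept if $\|x\|\le1$ and reject if $\|x\|\ge\rho$. When $\|x\|\le 1$, the view of any $S-1$ servers should be $(\varepsilon,\delta)$-close to a distribution that does not depend on $x$. We call $\rho$ the *gap*. In secure aggregation, it bounds the influence of a malicious client on the sum.

Talwar [Tal22] gave a protocol for the Euclidean norm in which the client sends nothing but its shares. The servers exchange noisy random projections, and the gap is $O(\sqrt S\log(1/\delta)/\varepsilon)$ in every dimension. Other norms are also natural validity conditions. A contribution to a histogram should be bounded in $\ell_1$, a vector of ratings in $\ell_\infty$, and a contribution to a covariance matrix in trace norm.

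There is a generic way to handle such norms. If the unit ball of $X$ is within a factor $D(X)$ of an ellipsoid, the servers can verify the ellipsoid and lose that factor. For $\ell_1$ the loss is $\sqrt d$. This looks wasteful, since Cauchy projections estimate the $\ell_1$ norm about as well as Gaussian projections estimate the $\ell_2$ norm [Ind06].

Our main result is that the generic method is nearly optimal for every norm. Write $\rho^*(X)$ for the best possible gap. There is an absolute constant $C$ such that, if $S\ge C\ln d/\ln(2/\varepsilon)$ and $\delta\le\varepsilon^2/(Sd^C)$, then
$$\Omega\Big(D(X)\frac{\sqrt S}{\varepsilon}\Big)\ \le\ \rho^*(X)\ \le\ O\Big(D(X)\frac{\sqrt S}{\varepsilon}\log\frac1\delta\Big).\tag{1}$$
The lower bound (Theorem 6.1) allows nonlinear messages, any number of rounds and unlimited communication. Its proof extracts an ellipsoid from the protocol.

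Talwar also asked whether the approximation in the Euclidean protocol can be reduced without losing its efficiency. Our bound shows that the factor $\sqrt S/\varepsilon$ must remain, for every $S\ge2$, as long as the client only secret-shares and privacy is information-theoretic.

The condition on $S$ in (1) is necessary. As a warm-up, we give a protocol for $\ell_1$ whose gap does not depend on $d$. For constant $\varepsilon$ and a small inverse polynomial $\delta$, the optimal gap for $\ell_1^d$ is $d^{o(1)}$ with $o(\log d)$ servers, and $\Omega(\sqrt d)$ with $C\log_2 d$ servers. With two servers and large $d$, it is $\tilde\Theta(\varepsilon^{-2})$, compared to $\tilde\Theta(\varepsilon^{-1})$ for $\ell_2$.

The reason for this transition is smoothness. The likelihood of a transcript, as a function of the secret, is a convolution of $S$ functions, one for each server. Privacy bounds the first differences of each function, so the convolution has small differences of high order. We show that such a protocol yields a random linear functional with light tails. The variance of this functional defines the ellipsoid.

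Two quantitative questions are left open. One is the logarithmic factor in (1), together with the dependence on the error probability, which we keep constant. The other is the exponent of $1/\varepsilon$ for $\ell_1$ when $S\ge3$, which we place between $\lfloor S/2\rfloor+1$ and $2S-2$.

## 2 Related Work

Prio [CB17] and its successors [BBCGI19] validate secret-shared inputs using a proof supplied by the client. PINE [ROCT24] verifies a Euclidean bound exactly with a proof of length $\tilde O(\sqrt d)$. Arithmetic sketching [BBCGI23] is the closest earlier study of what can be checked without a proof. It concerns exact verification over finite fields by a linear sketch and a small arithmetic circuit, and its impossibility results for norm constraints are specific to that form. We know of no earlier lower bound on the gap in the model of [Tal22].

Beimel, Nissim and Omri [BNO08] and Chan, Shi and Song [CSS12] proved lower bounds of order $\sqrt S$ on the error of private multiparty summation. McGregor et al. [MMPRTV10] studied the two-party case. Kairouz, Oh and Viswanath [KOV15] showed that randomized response is optimal when each party holds one bit, so the advantage in computing a parity decays exponentially with $S$. These works do not consider the geometry of a norm. They also assume privacy on all inputs, whereas we have it only when the shares sum to a short vector.

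Andoni, Krauthgamer and Razenshteyn [AKR15] proved that a norm has constant-size, constant-approximation sketches exactly when it embeds into $\ell_p$ for some $p<1$. Their theorem is the model for ours. The passage from positive definite functions to random linear functionals comes from their work and from [AMM85]. Their conclusion allows $\ell_1$, and our contribution is to show that privacy among many parties forces the exponent to be $2$.

We also use the cut-and-paste property of protocols [BJKS04], the observation behind Stam's inequality that a shift of a sum can be assigned to any summand [Sta59], and Marchaud's halving argument for finite differences [Mar27]. The warm-up protocol combines stable projections [Ind06] with binary Fourier features [RL09]. Hashing followed by randomized response appears in [FKM21].

## 3 Definitions

Throughout, $X=(\mathbb R^d,\|\cdot\|)$, $S\ge2$, $0<\varepsilon\le1$ and $0<\delta\le1/2$. We refer to the client as the prover and to the servers as verifiers $0,\dots,S-1$.

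**Definition 3.1 (Proof-free protocol).** On input $x$, the prover draws independent masks $z_1,\dots,z_{S-1}\in\mathbb R^d$ from densities $\varphi_1,\dots,\varphi_{S-1}$ that do not depend on $x$. It sets $z_0=x-\sum_{i\ge1}z_i$ and sends $z_i$ to verifier $i$.

The verifiers then draw public randomness and exchange finitely many messages in a fixed order. Given the sender's share, the public randomness and the earlier messages, each message has a density with respect to a fixed $\sigma$-finite measure. The *transcript* $t$ consists of the public randomness and all messages between verifiers. It determines whether they accept.

This covers messages that are arbitrary bit strings, as well as the noisy real messages of [Tal22]. Private coins are absorbed into the densities.

**Definition 3.2 (Gap).** The protocol has gap $\rho$ if it satisfies two conditions.

- *Completeness:* an honest prover with $\|x\|\le1$ is accepted with probability at least $2/3$.
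- *Soundness:* any shares with $\|\sum_i z_i\|\ge\rho$ are accepted with probability at most $1/3$.

Distributions $P,Q$ are *$(\varepsilon,\delta)$-close* if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for all events $E$.

**Definition 3.3 (DZK).** The protocol is $(\varepsilon,\delta)$-differentially zero knowledge if, for every proper subset $T$ of verifiers, there is a distribution $Q_T$ such that the view of $T$ is $(\varepsilon,\delta)$-close to $Q_T$ whenever $\|x\|\le1$. The view consists of the shares, coins and messages of $T$, and the public randomness.

The general definition in [Tal22] lets a simulator see the output. The simulator given there for norm verification generates the decision itself, and we follow that convention. We write $\rho^*(X)$ for the infimum of the gaps of $(\varepsilon,\delta)$-DZK proof-free protocols with $S$ verifiers.

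**Attack Models.** Our lower bounds need privacy only against honest-but-curious verifiers, and soundness only against a prover who honestly shares a long vector. Private channels are allowed, since a coalition of $S-1$ verifiers sees every message between verifiers anyway. Our protocol is sound against arbitrary provers when the verifiers are honest. It is private against malicious coalitions if the public randomness is honestly generated. There are no computational assumptions and no dealer of correlated randomness.

## 4 Preliminaries

We use post-processing, adaptive composition, randomized response and the Laplace mechanism in their standard forms [DR14]. We also use the secrecy of Gaussian shares.

**Lemma 4.1 ([Tal22, Section 5]).** Let the masks be $\mathcal N(0,\sigma^2 I_d)$, with $\sigma$ large enough in terms of $X,\varepsilon,\delta$. For $\|x\|\le1$, the laws of any $S-1$ shares on inputs $x$ and $0$ are $(\varepsilon/2,\delta/2)$-close.

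The distance $D(X)$ is the least $D$ for which some inner-product norm $|\cdot|$ satisfies $\|x\|/D\le|x|\le\|x\|$. Running the protocol of [Tal22, Section 6] on $|\cdot|$, with a constant number of projections, gives the upper bound in (1).

We need two classical facts [Tom89]. First, $D(\ell_p^d)=d^{|1/p-1/2|}$ for $1\le p\le\infty$. Second, every finite-dimensional normed space has an *Auerbach basis*: a basis of unit vectors $e_l$ such that $\max_l|c_l|\le\|\sum_l c_le_l\|$ for all coefficients $c_l$.

**Theorem 4.2 ([AKR15, Theorem 1.2]).** Suppose that $X$ has a randomized $s$-bit sketch such that the sketches of $u$ and $v$ distinguish $\|u-v\|\le1$ from $\|u-v\|>D$ with probability $0.9$. Then $X$ embeds linearly into $\ell_{3/4}$ with distortion $O(sD)$.

Finally, for every real $v$,
$$\min(1,v^2)\ \le\ 8\Big(1-\frac{\sin v}{v}\Big)\ =\ 4\int_0^1(2-2\cos sv)\,ds.\tag{2}$$

## 5 Warm-up: Verifying the $\ell_1$ Norm with Few Verifiers

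Cauchy projections are occasionally very large, so additive noise of moderate size does not hide them. Instead, each verifier will reduce its projection to one bit, in such a way that the product of the bits still carries a signal.

Let $0<p\le1$, and let $\Phi$ be a matrix with $\|x\|/D\le\|\Phi x\|_p\le\|x\|$ for all $x$. For $\ell_1$, take $p=D=1$ and $\Phi=I$. Fix an integer $L\ge1$ and set
$$\mu=(2/\pi)^S\tanh(\varepsilon/4L)^{S-1},\qquad N=\lceil100/\mu^2\rceil,\qquad M=N(2/\delta)^{1/L}.$$
Choose $\tau>1$ with $\tau^p\ge M(1+8\ln\tau)$.

> **Algorithm 1: Norm verification by stable projections.**
>
> **Prover.** Share $x$ as in Lemma 4.1.
>
> **Public randomness.** For $j=1,\dots,N$, let $w_j=\Phi^\top\xi_j/\tau$, where the $\xi_j$ have independent coordinates with characteristic function $e^{-|s|^p}$. Draw independent uniform phases $U_{ij}\in[0,2\pi)$.
>
> **Every verifier $i$.** Compute $h_{ij}=\operatorname{sign}\cos(\langle w_j,z_i\rangle+U_{ij})$ for each $j$.
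>
> **Verifier $i\ge1$.** Flip each $h_{ij}$ independently with probability $1/(1+e^{\varepsilon/2L})$. Send the resulting signs $\tilde h_{ij}$ to verifier $0$.
>
> **Verifier $0$.** Compute
> $$V=\sum_{j}\cos\Big(\sum_i U_{ij}\Big)\,h_{0j}\prod_{i\ge1}\tilde h_{ij}+\mathrm{Lap}(4L/\varepsilon).$$
> Announce Accept if $V\ge\frac58N\mu$, and Reject otherwise.

**Theorem 5.1 (Completeness and Soundness).** Algorithm 1 has gap $D\tau$.

*Proof.* Fix any shares with sum $x$. For uniform $U$,
$$\mathbb E\big[e^{-\mathrm iU}\operatorname{sign}\cos(\theta+U)\big]=\tfrac2\pi e^{\mathrm i\theta}.$$
Multiply these identities over the verifiers and take real parts. Each randomized response contributes a factor $\tanh(\varepsilon/4L)$, so
$$\mathbb EV=N\mu\,\mathbb E\cos\langle w_1,x\rangle=N\mu\exp(-\|\Phi x\|_p^p/\tau^p).$$
Since $\tau^p\ge8$, this is at least $\frac78N\mu$ when $\|x\|\le1$. It is at most $N\mu/e\le\frac38N\mu$ when $\|x\|\ge D\tau$. The variance of $V$ is at most $N+2(4L/\varepsilon)^2\le2N$. By Chebyshev's inequality, the error probability is at most $32/(N\mu^2)<1/3$. ∎

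**Theorem 5.2 (DZK).** Algorithm 1 is $(\varepsilon,\delta)$-DZK.

*Proof.* The simulator runs the protocol on input $0$. It suffices to consider the coalition of all verifiers but $i$. Fix $\|x\|\le1$ and condition on the coalition's shares. The remaining share is then some fixed $z$ in the simulation, and $z+x$ in the real execution.

For $v>0$, inequality (2) gives $\Pr[|\langle w_j,x\rangle|>v]\le8(v\tau)^{-p}$. Hence the probability that $h_{ij}$ differs between the two executions is at most
$$\mathbb E\min(1,|\langle w_j,x\rangle|)\le\frac1\tau+\int_{1/\tau}^1\frac{8\,dv}{(v\tau)^p}\le\frac{1+8\ln\tau}{\tau^p}\le\frac1M.$$
These events are independent over $j$. More than $L$ of them occur with probability at most $(N/M)^L=\delta/2$.

Suppose that at most $L$ occur. If $i\ge1$, the laws of the randomized responses in the two executions are $(\varepsilon/2,0)$-close. If $i=0$, the sum in $V$ changes by at most $2L$ whatever signs are received, and the Laplace noise gives the same guarantee. Composing with Lemma 4.1 completes the proof. ∎

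Since $\tanh y\ge0.97y$ on $[0,1/4]$, we have $N\le250(7L/\varepsilon)^{2S-2}$. Taking $L=\lceil\ln(2/\delta)/S\rceil$ therefore gives
$$\rho^*(X)=O_p\big(D\,(M\log M)^{1/p}\big),\qquad M\le250\,e^S(7L/\varepsilon)^{2S-2}.\tag{3}$$
The dimension does not appear in this bound.

## 6 Differential Zero Knowledge Forces an Ellipsoid

We now prove the main theorem. We state it for subspaces, so that it also gives information when $S$ is small compared to $\log d$.

**Theorem 6.1.** There is an absolute constant $C$ with the following property. Let $Y$ be a subspace of $X$ of dimension $n\ge2$. If
$$S\ge\frac{C\ln n}{\ln(2/\varepsilon)}\qquad\text{and}\qquad\delta\le\frac{\varepsilon^2}{Sn^C},$$
then $\rho^*(X)\ge D(Y)\sqrt S/(1700\,\varepsilon)$.

Privacy alone says that a shift of length at most $1$ has effect at most about $\varepsilon$. It does not say that a much shorter shift has a much smaller effect. We will show that, once half of the verifiers are combined, a shift $h$ has effect $O(\varepsilon\|h\|/\sqrt S)$, up to an error that can be made inverse polynomial in $n$.

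### 6.1 Likelihood ratios

Fix an $(\varepsilon,\delta)$-DZK protocol with gap $\rho$. The coalition that omits $i$ sees $(z_{-i},t)$. For $\|y\|\le1$, the laws of this pair on inputs $y$ and $0$ are therefore $(2\varepsilon,4\delta)$-close.

Mix every mask density and message density with a sufficiently small multiple of a fixed, strictly positive probability density. This changes each execution by an arbitrarily small amount in total variation, uniformly over inputs. We may thus assume that all densities are positive, that the laws above are $(2\varepsilon,5\delta)$-close, and that both error probabilities are at most $3/8$.

Let $b_i(t,z)$ be $\varphi_i(z)$ times the product of the conditional densities of the messages that verifier $i$ sends in $t$ when its share is $z$. Here $\varphi_0=1$. On input $x$, the shares and transcript have density $\prod_i b_i(t,z_i)$. The reference measure is Lebesgue measure on $\{\sum_i z_i=x\}$, parametrized by any $S-1$ shares, times a fixed measure on transcripts.

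Until the end of Section 6.2, expectations refer to the execution on input $0$. For $\|y\|\le1$, define
$$R_i(y)=\frac{b_i(t,z_i+y)}{b_i(t,z_i)}.$$
This is the likelihood ratio of $(z_{-i},t)$ between inputs $y$ and $0$. Hence
$$\mathbb E(R_i(y)-e^{2\varepsilon})_+\le5\delta,\qquad \mathbb E(e^{-2\varepsilon}-R_i(y))_+\le5\delta.\tag{4}$$
Let $\hat R_i$ be $R_i$ clipped to $[e^{-2\varepsilon},e^{2\varepsilon}]$. Put $r_i=R_i-1$ and $\hat r_i=\hat R_i-1$, so that $|\hat r_i|\le7\varepsilon$.

Shifting several shares at once can move the secret outside the unit ball, where no privacy is promised. The next lemma shows that clipping still changes little.

**Lemma 6.2.** Let $I$ be a nonempty set of verifiers, and let $\|y_i\|\le1$ for $i\in I$. Then
$$\mathbb E\prod_{i\in I}r_i(y_i)=0,\qquad \mathbb E\Big|\prod_{i\in I}r_i(y_i)-\prod_{i\in I}\hat r_i(y_i)\Big|\le30^{|I|}\delta.$$

*Proof.* We omit the arguments $y_i$. Reveal the masks one at a time, then the public randomness, and then the messages one at a time. Say that a step belongs to $i$ if it reveals the mask $z_i$ or a message sent by $i$.

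The ratio $R_i$ has one factor for each step belonging to $i$, and this factor has conditional mean $1$ given the earlier steps. Its partial products $R_i^{(s)}$ thus form a martingale that starts at $1$ and moves only at steps belonging to $i$. No two of these martingales move together. So $\mathbb E\prod_{i\in J}R_i=1$ for every $J\subseteq I$, and the first claim follows by expanding the product.

Now fix a nonempty $J\subseteq I$. The process $W_i^{(s)}=\min(R_i^{(s)},e^{2\varepsilon})$ is a supermartingale. By (4), its final value $W_i$ has mean at least $1-5\delta$, so its conditional expected decreases sum to at most $5\delta$ in expectation. At a step belonging to $i\in J$, the conditional expected decrease of $\prod_{l\in J}W_l^{(s)}$ is at most $e^{2(|J|-1)}$ times that of $W_i^{(s)}$. Since $0\le W_i\le R_i$, summing over steps gives
$$\mathbb E\Big|\prod_JR_i-\prod_JW_i\Big|=1-\mathbb E\prod_JW_i\le5|J|e^{2(|J|-1)}\delta.$$
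Also $\hat R_i-W_i=(e^{-2\varepsilon}-R_i)_+$. Replacing one factor at a time and using (4) gives the same bound for $\mathbb E|\prod_J\hat R_i-\prod_JW_i|$.

Summing over $J\subseteq I$ bounds the quantity in the second claim by $2^{|I|}\cdot10|I|e^{2(|I|-1)}\delta\le30^{|I|}\delta$. ∎

### 6.2 Smoothness of a sum of shares

Let $m=\lfloor S/2\rfloor$, and split the verifiers into sets $\mathcal A,\mathcal B$ of size at least $m$. Let $A_t$ be the convolution of the functions $b_i(t,\cdot)$ over $i\in\mathcal A$, and define $B_t$ likewise. Put $u=\sum_{i\in\mathcal A}z_i$. On input $x$, the pair $(t,u)$ has density
$$A_t(u)\,B_t(x-u).\tag{5}$$
Both factors are positive and almost everywhere finite.

Let $T_y$ denote translation by $y$, and let $\Delta_y=T_y-1$. To accommodate $\delta$, we measure random variables in the norm
$$\|F\|_*=\inf\big\{\|G\|_{L^2}+\delta^{-1/2}\|H\|_{L^1}:F=G+H\big\}.$$
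Conditional expectation does not increase this norm. For a linear combination $P$ of translations, define the seminorm
$$[P]=\big\|(PA_t)(u)/A_t(u)\big\|_*.$$
Finally, set
$$\kappa_j=(100\varepsilon^2j/m)^{j/2},\qquad \zeta_j=\kappa_j+250^j\sqrt\delta.$$

**Lemma 6.3.** If $1\le j\le m$ and $\|y_1\|,\dots,\|y_j\|\le1$, then $[\Delta_{y_1}\cdots\Delta_{y_j}]\le\zeta_j$.

*Proof.* Given $(t,u)$, the shares in $\mathcal A$ have density $\prod_{i\in\mathcal A}b_i(t,z_i)/A_t(u)$ on the set where they sum to $u$. So for distinct $i_1,\dots,i_j\in\mathcal A$ and any $J\subseteq\{1,\dots,j\}$,
$$\mathbb E\Big[\prod_{l\in J}R_{i_l}(y_l)\,\Big|\,t,u\Big]=\frac{A_t(u+\sum_{l\in J}y_l)}{A_t(u)}.$$
Choose disjoint sets $G_1,\dots,G_j\subseteq\mathcal A$ of size $g=\lfloor m/j\rfloor\ge m/(2j)$. Expanding the differences and averaging over $i_l\in G_l$ gives
$$\frac{(\Delta_{y_1}\cdots\Delta_{y_j}A_t)(u)}{A_t(u)}=\mathbb E[Z\mid t,u],\qquad Z=\prod_{l=1}^j\Big(\frac1g\sum_{i\in G_l}r_i(y_l)\Big).$$
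Define $\hat Z$ in the same way from the $\hat r_i$. Lemma 6.2 gives $\mathbb E|Z-\hat Z|\le30^j\delta$. Moreover,
$$\hat Z^2\le\prod_{l=1}^j\Big(\frac{49\varepsilon^2}g+\frac1{g^2}\sum_{i\ne i'\in G_l}\hat r_i(y_l)\hat r_{i'}(y_l)\Big).$$
The constant term on the right is at most $\kappa_j^2$. Every other monomial involves at most $2j$ verifiers, each exactly once, so its expectation is at most $30^{2j}\delta$ by Lemma 6.2. The coefficients are nonnegative and sum to at most $50^j$. Hence
$$\|Z\|_*\le\kappa_j+(30\sqrt{50})^j\sqrt\delta+30^j\sqrt\delta\le\zeta_j.\qquad∎$$

Call an integer $k\ge1$ *admissible* if $k=1$ or $k\le\min\{m,\ m/(2500\varepsilon^2)\}$. For admissible $k$ and $1\le j<k$,
$$\frac{\kappa_{j+1}}{\kappa_j}=10\varepsilon\sqrt{\frac{j+1}m}\Big(1+\frac1j\Big)^{j/2}\le\min\Big\{\frac13,\,17\varepsilon\Big\}.\tag{6}$$

We next convert the bounds on high-order differences into a bound on first differences at small scales.

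**Lemma 6.4.** If $k$ is admissible and $\|h\|\le1$, then $[\Delta_h]\le3\kappa_1\|h\|+\zeta_k$.

*Proof.* For $k=1$ this follows from Lemma 6.3, so let $k\ge2$. For $2\le j\le k$ and integers $q\ge0$, define
$$N_j(q)=\sup\big\{[\Delta_h^2\Delta_{y_1}\cdots\Delta_{y_{j-2}}]:\ \|h\|\le2^{-q},\ \|y_l\|\le1\big\}.$$
We claim that $N_j(q)\le3^{-q}\kappa_j+\zeta_k$. Lemma 6.3 gives this when $q=0$ or $j=k$. In the remaining cases we use the identity
$$\Delta_h^2=\tfrac14\Delta_{2h}^2-\tfrac12\Delta_h^2\Delta_h-\tfrac14\Delta_h^2\Delta_{2h},$$
which follows from $\Delta_{2h}=\Delta_h(1+T_h)$ and $(1+T_h)^2=4+2\Delta_h+\Delta_{2h}$. Induction upward on $q$ and downward on $j$, together with (6), gives
$$N_j(q)\le\tfrac14N_j(q-1)+\tfrac34N_{j+1}(q)\le\big(\tfrac34+\tfrac14\big)3^{-q}\kappa_j+\zeta_k.$$
This proves the claim.

Now let $N_1(q)=\sup\{[\Delta_h]:\|h\|\le2^{-q}\}$. Lemma 6.3 gives $N_1(0)\le\kappa_1+\zeta_k$. The identity $\Delta_h=\frac12\Delta_{2h}-\frac12\Delta_h^2$ gives $N_1(q)\le\frac12N_1(q-1)+\frac12N_2(q)$. Therefore
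$$N_1(q)\le2^{-q}\Big(\kappa_1+\frac{\kappa_2}2\sum_{l=1}^q(2/3)^l\Big)+\zeta_k\le\tfrac43\,2^{-q}\kappa_1+\zeta_k.$$
For $h\ne0$, choose $q$ with $2^{-q-1}<\|h\|\le2^{-q}$. ∎

The same statements hold for $B_t$, with $-u$ in place of $u$.

### 6.3 From a protocol to an ellipsoid

**Theorem 6.5.** For every $(\varepsilon,\delta)$-DZK proof-free protocol with gap $\rho$, there is a random vector $w\in\mathbb R^d$ such that $\psi(x)=\mathbb E[2-2\cos\langle w,x\rangle]$ has the following properties.

1. If $\|x\|\ge\rho$, then $\psi(x)\ge1/2$.
2. If $\|x\|\le1$ and $k$ is admissible, then $\sqrt{\psi(x)}\le12\kappa_1\|x\|+5\zeta_k$.

*Proof.* Let $\alpha(x)$ be the acceptance probability on input $x$. Define
$$f(t,u)=\mathbf 1[t\text{ accepts}]\sqrt{A_t(u)B_t(-u)},\qquad\psi(x)=\int\big(f(t,u+x)-f(t,u)\big)^2,$$
where integrals are over $(t,u)$ with respect to the reference measure. By (5), $\int f^2=\alpha(0)\in[5/8,1]$. Plancherel's theorem in $u$ gives $\psi(x)=\int(2-2\cos\langle w,x\rangle)\,d\nu(w)$ for a nonnegative measure $\nu$ of mass $\alpha(0)$. Adding an atom at $0$ makes $\nu$ a probability measure and leaves $\psi$ unchanged.

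For the first property, regroup the four factors and apply Cauchy–Schwarz:
$$\int f(t,u+x)f(t,u)=\int_{t\text{ accepts}}\sqrt{A_t(u+x)B_t(-u)}\,\sqrt{A_t(u)B_t(-x-u)}\le\sqrt{\alpha(x)\alpha(-x)}.$$
If $\|x\|\ge\rho$, this is at most $3/8$. Hence $\psi(x)\ge2(5/8-3/8)=1/2$.

For the second property, drop the indicator and shift the two factors of $f$ one at a time. Substituting $u\mapsto u-x$ in the term where $B_t$ moves, we obtain
$$\sqrt{\psi(x)}\le\Big\|\sqrt{\tfrac{A_t(u+x)}{A_t(u)}}-1\Big\|_{L^2}+\Big\|\sqrt{\tfrac{B_t(-u+x)}{B_t(-u)}}-1\Big\|_{L^2},$$
where the norms refer to the execution on input $0$. If $F=G+H\ge-1$, then
$$(\sqrt{1+F}-1)^2\le\min(F^2,|F|)\le4G^2+2|H|.$$
Since $\sqrt{2v}\le v/\sqrt\delta+\sqrt\delta$ for $v\ge0$, it follows that $\|\sqrt{1+F}-1\|_{L^2}\le2\|F\|_*+\sqrt\delta$. Applying Lemma 6.4 to both terms gives
$$\sqrt{\psi(x)}\le12\kappa_1\|x\|+4\zeta_k+2\sqrt\delta\le12\kappa_1\|x\|+5\zeta_k.\qquad∎$$

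*Proof of Theorem 6.1.* We first choose the order of smoothness. Let
$$k=\Big\lceil\frac{5\ln(19200\,n)}{\ln(2/\varepsilon)}\Big\rceil.$$
If $k\ge2$, then $k\le160\ln n/\ln(2/\varepsilon)\le160S/C$. This is at most $m/2500$ for large $C$, so $k$ is admissible.

Let $\theta=\min\{1/3,17\varepsilon\}$. Considering the cases $\varepsilon\ge1/51$ and $\varepsilon<1/51$ shows that $\varepsilon/3\le\theta\le(\varepsilon/2)^{1/5}$. By (6), we have $\kappa_k\le\kappa_1$ and
$$\kappa_k\le10\varepsilon\,\theta^{k-1}\le30(\varepsilon/2)^{k/5}\le\frac1{640n}.$$
Also $250^k\le n^{O(1)}$, with an absolute exponent, and $\sqrt\delta\le n^{-C/2}\min(1,\kappa_1)$. Put $a=12\kappa_1$ and $\eta=5\zeta_k$. For large $C$ we conclude that
$$\eta\le\min\Big\{a,\frac1{64n}\Big\}.$$

Take a protocol with gap $\rho$, let $w$ be given by Theorem 6.5, and set $s=\eta/a\le1$. For $\|x\|\le s$ we have $\psi(x)\le4\eta^2$. By (2),
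$$\mathbb E\min(1,\langle w,x\rangle^2)\le16\eta^2\qquad\text{whenever }\|x\|\le s.\tag{7}$$
Let $e_1,\dots,e_n$ be an Auerbach basis of $Y$, and let $\mathcal E$ be the event $\sum_l|\langle w,se_l\rangle|<1$. By (7) and Cauchy–Schwarz,
$$\Pr[\mathcal E^c]\le\sum_l\mathbb E\min(1,|\langle w,se_l\rangle|)\le4n\eta\le\tfrac1{16}.$$
On $\mathcal E$, every $x\in Y$ with $\|x\|\le s$ satisfies $|\langle w,x\rangle|\le1$. Define a quadratic form on $Y$ by
$$|x|^2=\mathbb E\big[\langle w,x\rangle^2\,\mathbf 1_{\mathcal E}\big].$$
If $\|x\|=s$, then (7) gives $|x|\le4\eta=4as$. If $\|x\|=\rho$, then $2-2\cos v\le\min(v^2,4)$ gives
$$\tfrac12\le\psi(x)\le|x|^2+4\Pr[\mathcal E^c]\le|x|^2+\tfrac14,$$
so $|x|\ge1/2$. By homogeneity,
$$\frac{\|x\|}{2\rho}\le|x|\le4a\|x\|\qquad\text{for all }x\in Y.$$
Thus $D(Y)\le8a\rho=960\,\varepsilon\rho/\sqrt m$. Since $m\ge S/3$, the theorem follows. ∎

## 7 Application to Specific Norms

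Taking $Y=X$ in Theorem 6.1 proves the lower bound in (1). Under its hypotheses, and up to a factor $O(\log(1/\delta))$, the optimal gap is $d^{|1/p-1/2|}\sqrt S/\varepsilon$ for $\ell_p^d$. For the trace norm on $n\times n$ matrices it is $\sqrt{nS}/\varepsilon$. Indeed, this space contains $\ell_1^n$ and is within a factor $\sqrt n$ of the Frobenius norm.

The Euclidean bound needs no assumption on the number of verifiers.

**Corollary 7.1.** If $d\ge2$ and $\delta\le2^{-C}\varepsilon^2/S$, then $\rho^*(\ell_2^d)=\Omega(\sqrt S/\varepsilon)$.

*Proof.* Apply Theorem 6.1 with $n=2$. If its condition on $S$ fails, then $S$ and $1/\varepsilon$ are bounded by absolute constants, and $\rho^*\ge1$ suffices. ∎

For $\ell_1$, the assumption on $S$ is of the right order. Fix $\varepsilon$, let $\delta=d^{-O(1)}$, and let $S=o(\log d)$. In (3),
$$\log M=O\Big(S\log\Big(2+\frac{\log d}{S}\Big)\Big)=o(\log d).$$
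So $\rho^*(\ell_1^d)=d^{o(1)}$, although $D(\ell_1^d)=\sqrt d$.

### 7.1 On a Constant Number of Verifiers

Theorem 6.5 also shows that a dimension-free gap for $\ell_1$ must grow exponentially with $S$, at an explicit rate.

**Theorem 7.2.** If $\varepsilon\le1/50$, $\delta\le(\varepsilon/25)^S$ and $d\ge\varepsilon^{-S}$, then
$$\rho^*(\ell_1^d)\ge\tfrac1{2160}\,(10\varepsilon)^{-\lfloor S/2\rfloor-1}.$$

*Proof.* The order $k=m$ is admissible, and $\zeta_m\le2(10\varepsilon)^m$. Put $\eta=10(10\varepsilon)^m$, $a=120\varepsilon$ and $s=\eta/a\le1$. We must show that every gap $\rho$ is at least $1/(18a\eta)$. This is trivial if $\eta>1/3$, since $a\ge\eta$ and $\rho>1$.

Otherwise let $n=\lfloor1/(9\eta^2)\rfloor$, so that $1/(18\eta^2)\le n\le d$. Theorem 6.5 gives $\psi(se_l)\le4\eta^2$ for each standard basis vector $e_l$. For independent uniform signs $\sigma_l$,
$$\mathbb E_\sigma\,\psi\Big(s\sum_{l\le n}\sigma_le_l\Big)=2\,\mathbb E\Big[1-\prod_{l\le n}\cos\langle w,se_l\rangle\Big]\le\sum_{l\le n}\psi(se_l)\le\frac49.$$
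Some vector of $\ell_1$ norm $ns$ therefore has $\psi<1/2$. Hence $\rho>ns\ge1/(18a\eta)$. ∎

For fixed $S$ and $\delta=(\varepsilon/25)^S$, the upper bound (3) is $\tilde O(\varepsilon^{-(2S-2)})$. The two bounds agree up to logarithmic factors when $S=2$.

We finish by describing the norms for which a fixed number of verifiers can achieve a bounded gap.

**Corollary 7.3.** Fix $S\ge2$, $\varepsilon\le10^{-3}$ and $0<\delta\le10^{-8}$. A family of finite-dimensional normed spaces has uniformly bounded $\rho^*$ if and only if its members embed linearly into $\ell_{3/4}$ with uniformly bounded distortion.

*Proof.* An embedding of a finite-dimensional space into $\ell_{3/4}$ can be truncated to finitely many coordinates at a constant loss in distortion. Then (3) bounds the gap.

Conversely, apply Theorem 6.5 with $k=1$ to a protocol with gap $\rho$. On the unit ball, $\sqrt\psi\le170\varepsilon+1250\sqrt\delta\le1/2$. So $\mathbb E\cos\langle w,u-v\rangle$ is at least $7/8$ when $\|u-v\|\le1$, and at most $3/4$ when $\|u-v\|\ge\rho$. Sketch $u$ by recording $\langle w_j,u\rangle\bmod2\pi$ to constant precision, for a constant number of independent copies $w_j$ of $w$. This sketch has $O(1)$ bits and distinguishes the two cases with probability $0.9$. Theorem 4.2 gives an embedding with distortion $O(\rho)$. ∎
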